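# A budget staircase in the approximability of cooperative item collecting problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the approximability of the cooperative item collecting problem of Karuno and Tanaka is studied. Suppose that every item has at most $d$ signaling players, where $d\ge4$, that the two colors have weights $1-\lambda\ge\lambda$, and that the budget is at least a fraction $\beta$ of the total cost. The costs may be unequal. Using the recent Unique Games Theorem and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio of a randomized polynomial time algorithm is shown to be $(gd+O(1))/(2^d(1-\lambda))$, with an absolute implied constant. The coefficient $g$ is a step function of the budget: it is $0$ for $\beta<1/2$, $2\lambda$ for $1/2\le\beta<1$, and $1$ for $\beta=1$. Under the same assumptions, the threshold is determined exactly for even $d$ when $\lambda=1/2$ and $\beta\ge1/2$, and for all sufficiently large odd $d$ when $0<\lambda<1/2$ is fixed and $\beta=1$. Finally, let $\lambda>0$ and $0<\beta<1/2$. If the densest $k$-subgraph problem has no constant ratio, then a constant ratio exists exactly for degrees up to four.

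**Key words**: Combinatorial optimization, 0-1 knapsack problems, Cooperative arc reversing, Inapproximability, Semidefinite programming

## 1. Introduction

In this paper, we ask how far any polynomial time algorithm can go on problem CIC (cooperative item collecting), introduced by Karuno and Tanaka (2017). Players send blue or red signals to items, and a player may exchange the two colors at a cost. An item pays a profit when all its signals agree, and the amount depends on the color. Karuno and Tanaka proved NP-hardness and tested greedy heuristics for several color weights and budget fractions. They left approximability and inapproximability open. We determine the best possible ratio, up to a lower order term in the item degree, for every color weight and budget fraction.

The closest earlier results concern Boolean constraint satisfaction. With no budget, problem CIC is Max $d$-AND if only one color pays, and Max $d$-AllEqual if both pay equally. Charikar et al. (2009) obtained ratios of order $d/2^d$ for these problems. For Max $d$-AND, Bakshi (2026) and Makarychev (2026) reached $(1-o(1))d/2^d$, the latter through a Gaussian inequality of Mulgund (2026). Following Austrin and Mossel (2009), De and Mossel (2013) proved Unique Games hardness beyond $(d+1)/2^d$ for odd $d$ and $(d+2)/2^d$ for even $d$. Budgeted problems were classified by Ghoshal and Lee (2022) under the Small-Set Expansion Hypothesis. Their classification ignores factors depending on $d$, and it allows the budget to be exceeded slightly.

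We keep the budget strict, and find that the threshold is a staircase in the budget fraction. The greedy heuristics of Karuno and Tanaka finish by testing the counterpart of a solution, in which every decision is inverted. One of the two solutions always costs at most half of the total. Our main hardness result shows that, for fixed positive color weights and large $d$, this test is an asymptotically optimal way to respect any budget of at least one half. In particular, 99% of the total cost supports no better leading term than 50%. We also give a rounding which uses both colors and attains the exact threshold for large odd degrees when the budget is not binding. The hardness statements rest on the complexity assumptions given in Sections 2.2 and 3.

## 2. Problem Description

### 2.1. Basic Notations

Let $I$ be a set of $m$ items with profits $p_i>0$, and let $J$ be a set of $n$ players with costs $c_j>0$. The budget $b$ satisfies $\max_jc_j\le b\le\sum_jc_j$. Item $i$ has a nonempty set $J_i$ of signaling players, and $|J_i|$ is its *degree*. Every player signals to some item. For $j\in J_i$, put $\sigma_{ij}=1$ if the initial signal is blue, and $\sigma_{ij}=-1$ if it is red.

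A *reversing vector* $x\in\{0,1\}^n$ turns this signal into $\sigma_{ij}(1-2x_j)$. It is *feasible* if $c(x)=\sum_jc_jx_j\le b$. Let $f_B(x)$ and $f_R(x)$ be the total profits of the items whose signals are all blue and all red, respectively. The objective is
$$f(x)=(1-\lambda)f_B(x)+\lambda f_R(x),$$
and $f^*$ is its maximum over feasible vectors. By exchanging the names of the colors, we assume $0\le\lambda\le1/2$ throughout. The *counterpart* $\bar x=\mathbf 1-x$ exchanges $f_B$ and $f_R$ (Karuno and Tanaka, 2017, Lemma 1). Hence
$$f(x)+f(\bar x)=f_B(x)+f_R(x),\qquad c(x)+c(\bar x)=\sum_jc_j. \tag{1}$$

### 2.2. The Approximation Threshold

Fix an integer $d$ and rationals $\lambda$ and $\beta\in(0,1]$. Consider the instances with all degrees at most $d$ and $b\ge\beta\sum_jc_j$. The case $\beta=1$ gives the *enough budget* instances. Let $\alpha=\alpha(d,\lambda,\beta)$ be the supremum of the $\rho$ for which a randomized polynomial time algorithm always returns a feasible $x$, with $\mathbb Ef(x)\ge\rho f^*$. It is nondecreasing in $\beta$. We normalize it as
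$$\tau=2^d(1-\lambda)\,\alpha.$$

For upper bounds on $\alpha$ we assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Theorems 1 and 2 also use the Unique Games Theorem, conjectured by Khot (2002) and proved in a preprint of OpenAI (2026); it is stated in the Appendix. A reader who prefers not to rely on that preprint may take it as a hypothesis. All lower bounds on $\alpha$ are unconditional.

We use the following standard observation. Suppose that total profits are at most one, and that for constants $A>B$ it is NP-hard to distinguish $f^*\ge A$ from $f^*\le B$. Then $\alpha\le B/A$, since a better algorithm would exceed $B$ with constant probability in the first case.

## 3. Complexity Results

Our main result is the following.

**Theorem 1.** Let $d\ge4$ and $0\le\lambda\le1/2$. Under the assumptions of Section 2.2,
$$\begin{aligned}
0&\le\tau\le32 &&\text{if } 0<\beta<1/2,\\
2\lambda d&\le\tau\le2\lambda d+16 &&\text{if } 1/2\le\beta<1,\\
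d&\le\tau\le d+2 &&\text{if } \beta=1.
\end{aligned}$$

In two families of cases, the remaining gap can be closed.

**Theorem 2.** Under the same assumptions, the following hold.

(a) If $d\ge4$ is even, $\lambda=1/2$ and $\beta\ge1/2$, then $\alpha=d/2^{d-1}$.

(b) If $d$ is odd, $0<\lambda<1/2$, $(d+1)(1-2\lambda)^2\ge64$ and $\beta=1$, then
$$\alpha=\frac{d+1}{2^d(1-\lambda)}.$$

Karuno and Tanaka used degrees up to four in their experiments, motivated by vias in circuit design. For these degrees, part (a) gives the threshold $1/2$ when $\lambda=1/2$ and $\beta\ge1/2$. Degree four is also a boundary on the lowest step.

**Theorem 3.** Let $0<\lambda\le1/2$ and $0<\beta<1/2$. If $d\le4$, then $\alpha\ge\lambda\beta^2/200$. If $d\ge5$, then $\alpha=0$ unless the densest $k$-subgraph problem has a randomized polynomial time algorithm with a constant ratio.

Such an algorithm is excluded by the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Raghavendra and Steurer, 2010).

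The rest of this section proves the upper bounds on $\alpha$ in the three theorems. Section 4 proves the lower bounds.

### 3.1. Pairwise Independent Seeds

A *seed* is a distribution, with rational probabilities, of pairwise independent variables $Y_1,\dots,Y_k,Z,Z'$. Each $Y_t$ is uniform on $\{-1,1\}$, and $Z,Z'\in\{0,1\}$ have a common mean $\nu\in(0,1/2]$. We write $Y=(Y_1,\dots,Y_k)$ and
$$w=\nu(1-\nu),\qquad P=\Pr[Y=\mathbf 1,\ Z=1,\ Z'=0].$$
A *plain seed* has only the variables $Y_t$.

The next lemma concerns *structures*, which consist of items, players, signals and profits, with total profit at most one. A *pool* is a set of players with positive costs summing to one, from which every item receives an initially blue signal. Let $\chi(x)$ be the cost of the pool players reversed in $x$.

**Lemma 1.** Fix a seed and $\varepsilon>0$. For structures with a pool and degrees at most $k+2$, it is NP-hard to distinguish the following cases.

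- (Yes) Some $x$ has $\chi(x)=\nu$ and $f_B(x)\ge P-\varepsilon$.
- (No) Every $x$ has $f_B(x),f_R(x)\le2^{-k}\chi(x)(1-\chi(x))+\varepsilon$.

For a plain seed, the same holds for structures with degrees at most $k$ and the following cases.

- (Yes) Some $x$ has $f_B(x)\ge\Pr[Y=\mathbf 1]-\varepsilon$ and $f_R(x)\ge\Pr[Y=-\mathbf 1]-\varepsilon$.
- (No) Every $x$ has $f_B(x),f_R(x)\le2^{-k}+\varepsilon$.

**Proof.** See Appendix. □

The staircase arises because the good solution can spend little on the pool while $P$ stays close to $1/k$.

**Lemma 2.** Let $4\le a\le k$ be integers of the same parity. For every rational $\nu\in(0,1/2]$ with $w\le(k-1)/(ka)$, there is a seed with $P=wa/(k+a)$.

**Proof.** Draw $Z$ and $Z'$ independently. Then draw a value $S$ as described below, and choose $Y$ uniformly among the sign vectors with sum $S$.

If $(Z,Z')=(1,0)$, let $S=k$ with probability $a/(k+a)$, and $S=-a$ otherwise. The conditional mean is zero and the conditional second moment is $ka$.

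In the other three cases, let $S$ be symmetric with second moment $k(1-wa)/(1-w)$. This number lies in $[1,k]$, so it is attained by mixing the values $\pm k$ and $\pm(k\bmod2)$.

Now $\mathbb E[S\mid Z,Z']=0$ and $\mathbb ES^2=k$. By symmetry among the coordinates, $\mathbb E[Y_t\mid Z,Z']=0$, and $\mathbb EY_sY_t=0$ for $s\ne t$. Thus the variables are pairwise independent, and $P$ has the stated value. □

Since $(k-1)/(ka)<1/4$, we may let $w$ tend to this bound from below. Then
$$\frac wP=\frac{k+a}{a},\qquad \frac1P\to\frac{k(k+a)}{k-1}\le k+a+3. \tag{2}$$

### 3.2. Enough Budget Instances

This subsection follows the known argument for unbudgeted problems (Austrin and Mossel, 2009; De and Mossel, 2013). Use a plain seed with $k=d$, unit costs and $b=n$. In the No case, $f^*\le2^{-d}+\varepsilon$. As in Lemma 2, a plain seed is specified by a law of the sum $S$ with $\mathbb ES=0$ and $\mathbb ES^2=d$.

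For odd $d$, let $S=d$ with probability $1/(d+1)$, and $S=-1$ otherwise. The Yes case has $f^*\ge(1-\lambda)/(d+1)-\varepsilon$, so $\tau\le d+1$. For even $d$, delete one coordinate from the seed for $d+1$, which gives $\tau\le d+2$.

For even $d$ and $\lambda=1/2$, let $S=d$ and $S=-d$ have probability $1/(2d)$ each, and let $S=0$ otherwise. The Yes case has $f^*\ge1/(2d)-\varepsilon$, so $\alpha\le d/2^{d-1}$.

By monotonicity, these bounds hold for every $\beta$. They give the upper bounds in Theorem 2 and in the last line of Theorem 1. They also give the other upper bounds of Theorem 1 when $d\le7$.

### 3.3. Guards

A *guard* is an additional player who sends the same initial color to every item. We use an expensive red guard to tie the choice of color to the budget. Blue items can be collected only after most of the budget has been spent on this guard.

**Lemma 3.** If $d\ge8$ and $\beta<1$, then $\tau\le\max\{16,\ 2\lambda d+8\}$.

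**Proof.** Let $k=d-3$, and apply Lemma 1 to a seed of Lemma 2. Give the players outside the pool equal costs with sum $\varepsilon$. Add a red guard of cost $M\ge1$, and set
$$b=M+\nu+\varepsilon.$$
The total cost is $M+1+\varepsilon$. For a large constant $M$, this is a valid instance with degrees at most $d$ and budget fraction at least $\beta$.

In the Yes case, reverse the guard in addition to the given vector. The result is feasible, so $f^*\ge(1-\lambda)(P-\varepsilon)$.

In the No case, consider any feasible $x$. If the guard is not reversed, no item is all blue, and $f(x)\le\lambda2^{-k}/4+\varepsilon$. If the guard is reversed, no item is all red, and $\chi(x)\le\nu+\varepsilon$. As $\nu\le1/2$, this implies $\chi(x)(1-\chi(x))\le w+\varepsilon$. Hence $f(x)\le(1-\lambda)2^{-k}w+2\varepsilon$.

Letting $\varepsilon\to0$ gives $\tau\le\max\{8(1-\lambda)w,\,2\lambda\}/P$. By Eq. (2),
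$$\tau\le\max\Big\{\frac{8(1-\lambda)(k+a)}{a},\ 2\lambda(d+a)\Big\}. \tag{3}$$

If $\lambda d<4$, take $a=k$. Both terms are then at most 16.

If $\lambda d\ge4$, then $a_0=4(1-\lambda)/\lambda$ lies in $[4,k-1]$. Let $a$ be the least integer with $a\ge a_0$ and the parity of $k$. Then $a\le k$ and $8(1-\lambda)/a\le2\lambda$. Therefore Eq. (3) gives
$$\tau\le2\lambda(d+a_0+2)\le2\lambda d+8.\qquad\square$$

Below half budget, there is room for a second expensive guard, which removes the red option.

**Lemma 4.** If $d\ge8$ and $\beta<1/2$, then $\tau\le32$.

**Proof.** Use the preceding construction with $a=k=d-4$, and add a blue guard of cost $b$. The total cost is at most $2b+1$, so the budget fraction is at least $\beta$ for large $M$.

An all red item would require reversing both the blue guard and a pool player, which is infeasible. An all blue item still requires reversing the red guard. Thus the Yes value is at least $(1-\lambda)(P-\varepsilon)$, and the No value is at most $(1-\lambda)2^{-k}w+2\varepsilon$. It follows that $\alpha\le2^{-k}w/P=2^{5-d}$. □

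This completes the upper bounds of Theorem 1. The same guards give the hardness part of Theorem 3.

**Lemma 5.** If $d\ge5$ and $\beta<1/2$, every ratio attainable for problem CIC is attainable for the densest $k$-subgraph problem.

**Proof.** Take a graph with vertex set $V$ and no isolated vertices, and an integer $k\ge1$. Each vertex becomes a player of cost one. Each edge becomes an item of profit one, with red signals from its two ends. Put $M=\lceil|V|/(1-2\beta)\rceil$ and $b=M+k$. Add a red guard of cost $M$, and two blue guards of costs $b$ and $1$. All degrees are five, and the total cost is at most $2b+|V|\le b/\beta$.

The blue guards cannot both be reversed, so no item becomes all red. A solution of positive value reverses the red guard, neither blue guard, and at most $k$ vertices. Conversely, every such vector is feasible. Its value is $1-\lambda$ times the number of edges spanned by the reversed vertices. □

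## 4. Approximation Algorithms

### 4.1. A Semidefinite Relaxation

We first ignore the budget. Add private dummy players so that every item has degree exactly $d$. This preserves the unbudgeted optimum, and deleting the dummies from a solution decreases neither $f_B$ nor $f_R$.

The standard relaxation $\mathrm{SDP}(\lambda)$ has unit vectors $v_0$ and $v_j$, one for each player $j$. For each item $i$, it also has a probability distribution of a signal vector $y\in\{-1,1\}^{J_i}$ satisfying
$$\mathbb Ey_j=\sigma_{ij}\langle v_0,v_j\rangle,\qquad \mathbb Ey_jy_l=\sigma_{ij}\sigma_{il}\langle v_j,v_l\rangle.$$
With $q_i^\pm=\Pr[y=\pm\mathbf 1]$, it maximizes $\sum_ip_i((1-\lambda)q_i^++\lambda q_i^-)$. Taking $v_j=(1-2x_j)v_0$ shows that this is a relaxation.

For fixed $d$, it can be solved to any prescribed accuracy in polynomial time. Its value is at least $2^{-d}\sum_ip_i$, so numerical errors change a ratio by an arbitrarily small amount. As $\alpha$ is a supremum, we ignore them.

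### 4.2. Gaussian Orthant Probabilities

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$r(s)=\frac{\varphi(s)}{\Phi(s)},\qquad H(s)=s+r(s),\qquad \mathcal F(H(s))=\ln\Phi(s)+\frac{r(s)^2}{2}.$$
Let $X\sim N(0,C)$, where $C$ is a $d\times d$ correlation matrix. We quote three facts from Mulgund (2026).

- **(G1)** (Lemma 5.2 and Proposition 5.3.) The maps $r$ and $H$ are bijections from $\mathbb R$ onto $(0,\infty)$, decreasing and increasing respectively. The map $\mathcal F:(0,\infty)\to(-\infty,0)$ is an increasing, strictly concave bijection, with $\mathcal F'(H(s))=r(s)$. Under the standard normal measure, the function $z\mapsto e^{r(s)z}1[z\le H(s)]$ has integral $e^{\mathcal F(H(s))}$ and first moment zero.
- **(G2)** (Lemma 4.1, attributed there to Milman, Nakamura and Tsuji.) Let $\phi_1,\dots,\phi_d$ be bounded log-concave functions on $\mathbb R$, each with positive Gaussian integral and zero Gaussian first moment. Then $\mathbb E\prod_j\phi_j(X_j)\ge\prod_j\mathbb E\phi_j(X_j)$.
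- **(G3)** (Theorem 2.1.) If $C\succeq\mathbf 1\mathbf 1^T/d$, then $\Pr[X\le s\mathbf 1]\ge\Phi(s)^d$ for every real $s$.

The next lemma applies Mulgund's tilting argument to unequal thresholds. For positive definite $C$, write $\|e\|_C^2=e^TC^{-1}e$.

**Lemma 6.** If $C$ is positive definite, then for all $t\in\mathbb R^d$ and $h>0$,
$$\ln\Pr[X\le t]\ge d\,\mathcal F(h)-\tfrac12\|h\mathbf 1-t\|_C^2.$$

**Proof.** On $(0,\infty)^d$, let $\Psi(e)=\sum_j\mathcal F(e_j)-\frac12\|e-t\|_C^2$. By (G1), it tends to $-\infty$ at the boundary and at infinity. Hence it has a maximizer $e$. Put $\xi_j=\mathcal F'(e_j)>0$. Stationarity gives $C\xi=e-t$.

By (G1), we may apply (G2) to $\phi_j(z)=\exp(\xi_jz)1[z\le e_j]$. Completing the square, we obtain
$$\exp\Big(\sum_j\mathcal F(e_j)\Big)\le\mathbb E\big[\exp(\xi^TX)1[X\le e]\big]=\exp\big(\tfrac12\xi^TC\xi\big)\Pr[X\le e-C\xi].$$
Thus $\ln\Pr[X\le t]\ge\Psi(e)\ge\Psi(h\mathbf 1)$. □

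**Lemma 7.** Let $d\ge4$ and $\kappa>0$. If $C$ is positive definite and $C\succeq(\kappa/d)\mathbf 1\mathbf 1^T$, then
$$2^d\Pr[X\le0]\ge1+\frac d\pi(\kappa-1).$$

**Proof.** First let $\kappa\ge1$. We split off a common factor, as Makarychev (2026) does. Positive definiteness gives $\kappa<d$, so $\rho=(\kappa-1)/(d-1)\in[0,1)$. The correlation matrix $(C-\rho\mathbf 1\mathbf 1^T)/(1-\rho)$ satisfies the hypothesis of (G3). Conditioning on the common standard normal factor $G$ gives
$$2^d\Pr[X\le0]\ge\mathbb E(1+U)^d\ge1+\binom d2\mathbb EU^2,$$
where $U=2\Phi\big(G\sqrt{\rho/(1-\rho)}\big)-1$ is symmetric. Sheppard's formula gives $\mathbb EU^2=(2/\pi)\arcsin\rho\ge2\rho/\pi$, and the claim follows.

Now let $\kappa<1$. We may assume $\kappa>1-\pi/d$, since otherwise the claim is trivial. The hypothesis gives $\|\mathbf 1\|_C^2\le d/\kappa$. By Lemma 6,
$$\ln\Pr[X\le0]\ge d\,\psi(\kappa),\qquad \psi(\kappa)=\max_{h>0}\Big(\mathcal F(h)-\frac{h^2}{2\kappa}\Big).$$

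For $u\ge0$, put $R(u)=1/r(-u)$. By (G1), the quantity $H(-u)/r(-u)=1-uR(u)$ decreases from 1 to 0. At the $u$ where it equals $\kappa$, the maximum above is attained at $h=H(-u)$. Consequently
$$\psi(1)=-\ln2,\qquad \psi'(\kappa)=\frac{h^2}{2\kappa^2}=\frac1{2R(u)^2}.$$

We have $R'=uR-1$, and the inequality $H'(-u)\ge0$ reads $R^2+uR\ge1$. Hence
$$(2R^2+4uR)'=4u(R^2+uR-1)\ge0.$$
Since $2R(0)^2=\pi$, we get $2R^2\ge\pi-4(1-\kappa)\ge\pi-d(1-\kappa)$. Therefore $\psi'(\kappa)\le1/(\pi-d(1-\kappa))$ throughout $(1-\pi/d,1]$. Integration from $\kappa$ to 1 yields
$$d\,(\psi(\kappa)+\ln2)\ge\ln\big(1-d(1-\kappa)/\pi\big).\qquad\square$$

### 4.3. Rounding with a Counterpart Test

The first algorithm uses the outward rotation of Zwick (1999), and looks at the budget only in its last step. Below, $\mathbf g$ is a standard Gaussian vector and the $N_j$ are standard normal variables, all independent.

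**Algorithm COUNTERPART**

Input: An instance with $\beta\ge1/2$ and degrees at most $d$, where $d\ge4$.
Output: A feasible reversing vector.

Step 1. Solve $\mathrm{SDP}(1/2)$, and set $\gamma=\pi/d$.

Step 2. Set $x_j=1$ exactly when $\sqrt\gamma\,\langle\mathbf g,v_j\rangle+\sqrt{1-\gamma}\,N_j<0$. Delete the dummy players.

Step 3. Return the best feasible vector among $x$ and $\bar x$.

**Lemma 8.** Algorithm COUNTERPART shows that $\tau\ge2\lambda d$ for $\beta\ge1/2$, and $\tau\ge d$ for $\beta=1$.

**Proof.** Fix an item $i$, and put $q=q_i^++q_i^-$. After multiplication by the signs $\sigma_{ij}$, its Gaussian variables have covariance
$$C=\gamma\,\mathbb Eyy^T+(1-\gamma)\,\mathrm{Id}\succeq\Big(\gamma q+\frac{1-\gamma}{d}\Big)\mathbf 1\mathbf 1^T.$$
Apply Lemma 7 with $\kappa=1+\gamma(dq-1)$. Each of the two colors is unanimous with probability at least $dq/2^d$. Summing over the items gives
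$$\mathbb E[f_B(x)+f_R(x)]\ge\frac{2d}{2^d}\max_{x'}\big(f_B(x')+f_R(x')\big)\ge\frac{2d\,f^*}{2^d(1-\lambda)}.$$

By Eq. (1), one of $x$ and $\bar x$ is feasible. Each has value at least $\lambda(f_B(x)+f_R(x))$. If $\beta=1$, both are feasible, and the better one has value at least $(f_B(x)+f_R(x))/2$. □

This completes the proofs of Theorem 1 and Theorem 2(a).

### 4.4. Rounding for Two Unequal Colors

To raise $d$ to $d+1$, we make the rounding prefer blue while retaining the red profit. We use thresholds that depend on $\langle v_0,v_j\rangle$, a device of Lewin et al. (2002). Put
$$K=d+1,\qquad \gamma=\pi/K,\qquad \delta=1-2\lambda,\qquad h_0=H(0)=\sqrt{2/\pi}.$$

**Algorithm TWO-COLORS**

Input: An enough budget instance with $0<\lambda<1/2$ and $K\delta^2\ge64$.
Output: A reversing vector.

Step 1. Solve $\mathrm{SDP}(\lambda)$. Put $s_j=\langle v_0,v_j\rangle$ and $\tilde v_j=v_j-(1-1/\sqrt2)s_jv_0$.

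Step 2. Put $X_j=\sqrt\gamma\,\langle\mathbf g,\tilde v_j\rangle+\sqrt{1-\gamma+\gamma s_j^2/2}\;N_j$.

Step 3. Set $x_j=1$ exactly when $X_j+h_0(\gamma/\delta)s_j<0$. Delete the dummy players.

**Lemma 9.** Let $P_+$ and $P_-$ be the probabilities that Algorithm TWO-COLORS makes item $i$ all blue and all red, before the dummies are deleted. Then
$$(1-\lambda)P_++\lambda P_-\ge\frac{K}{2^d(1-\lambda)}\big((1-\lambda)q_i^++\lambda q_i^-\big).$$

**Proof.** We may assume $q=q_i^++q_i^->0$. Let $\omega=(q_i^+-q_i^-)/q\in[-1,1]$ and $\mu=\mathbb Ey$. Define $z\in(0,\sqrt K]$ by
$$z^2=K\Big(q_i^++\frac{\lambda}{1-\lambda}q_i^-\Big)=Kq\,\frac{1+\delta\omega}{1+\delta}. \tag{4}$$
We must show that $W=2^d((1-\lambda)P_++\lambda P_-)$ is at least $z^2$.

Since $\langle\tilde v_j,\tilde v_l\rangle=\langle v_j,v_l\rangle-s_js_l/2$, the vector $(\sigma_{ij}X_j)_{j\in J_i}$ has covariance
$$C=\gamma\operatorname{Cov}(y)+\frac\gamma2\mu\mu^T+\operatorname{diag}(D_j),\qquad D_j=1-\gamma+\frac\gamma2\mu_j^2. \tag{5}$$
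This is a positive definite correlation matrix. Apply Lemma 6 with $h=h_0$ and $t=\pm h_0(\gamma/\delta)\mu$. As $\mathcal F(h_0)=1/\pi-\ln2$, it gives
$$\pi\ln(2^dP_\pm)\ge d-\|\mathbf 1\mp(\gamma/\delta)\mu\|_C^2.$$
Average the two inequalities with weights $1-\lambda$ and $\lambda$. By concavity of the logarithm,
$$\pi\ln W\ge d-Q,\qquad Q=\|\mathbf 1-\gamma\mu\|_C^2+\gamma^2(\delta^{-2}-1)\|\mu\|_C^2. \tag{6}$$

We now bound $Q$. The variable $1[y=\mathbf 1]-1[y=-\mathbf 1]$ has variance $q-\omega^2q^2$, and its covariance with $y$ is $q(\mathbf 1-\omega\mu)$. By the Cauchy–Schwarz inequality, every $u\in\mathbb R^d$ satisfies
$$\big(u^T(\mathbf 1-\omega\mu)\big)^2\le(1/q-\omega^2)\,u^T\operatorname{Cov}(y)\,u.$$
Decompose
$$\mathbf 1-\gamma\mu=\gamma z(\mathbf 1-\omega\mu)+\gamma(z\omega-1)\mu+(1-\gamma z)\mathbf 1.$$
In the identity $\|e\|_C^2=\max_u(2u^Te-u^TCu)$, pair these three vectors with the three matrices in Eq. (5). Maximizing each pair separately gives
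$$\|\mathbf 1-\gamma\mu\|_C^2\le\gamma\Big(\frac{z^2}q-z^2\omega^2+2(z\omega-1)^2\Big)+\sum_j\frac{(1-\gamma z)^2}{D_j}. \tag{7}$$

The hypothesis gives $K\delta\ge8\sqrt K\ge8z$. Hence Eq. (4) implies
$$\frac{z^2}q=K-\frac{K\delta(1-\omega)}{1+\delta}\le K-4z(1-\omega).$$
As $\omega^2\le1$, the large parenthesis in Eq. (7) is at most $K+z^2-4z+2$.

Next, $\|\mu\|_C^2\le\sum_j\mu_j^2/D_j$. We have $\gamma z\le\pi/8<1/2$, and so $2\gamma/\delta^2\le\pi/32<(1-\gamma z)^2/(1-\gamma)$. It follows that for every $j$,
$$\frac{(1-\gamma z)^2+\gamma^2\delta^{-2}\mu_j^2}{D_j}\le\frac{(1-\gamma z)^2}{1-\gamma}=1-\gamma-2\gamma(z-1)+\frac{\gamma^2(z-1)^2}{1-\gamma}.$$
Combining these estimates and using $K=d+1$, we obtain
$$\frac{d-Q}{\gamma}\ge2K(z-1)-\Big(1+\frac{d\gamma}{1-\gamma}\Big)(z-1)^2\ge2K(z-1)-5(z-1)^2,$$
where the last step uses $K\ge64$. By Eq. (6), $\ln W\ge2(z-1)-5(z-1)^2/K$. Finally,
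$$2(z-1)-2\ln z=2\int_1^z\frac{u-1}u\,du\ge\frac{(z-1)^2}{\max\{1,z\}}\ge\frac{8(z-1)^2}K.$$
Therefore $\ln W\ge2\ln z$. □

Summing Lemma 9 over the items gives $\tau\ge d+1$, which completes the proof of Theorem 2(b).

### 4.5. Small Budgets and Degrees up to Four

The following lemma completes the proof of Theorem 3.

**Lemma 10.** If $d\le4$ and $0<\beta<1/2$, then $\alpha\ge\lambda\beta^2/200$.

**Proof.** The two *sides* of an item are its initially blue and its initially red players. A side may be empty. A set of players *covers* an item if it contains one of its sides. Suppose that a feasible set covers profit $W$. Reversing each of its members independently with probability $1/2$ gives a feasible solution of expected value at least $\lambda W/16$. The set $A^*$ reversed by an optimal solution covers profit at least $f^*$.

Call a player *heavy* if $c_j>b/2$, and *light* otherwise. Start with singleton blocks, and merge two blocks whenever their total cost is at most $b/2$. At the end, all blocks except possibly one cost more than $b/4$. Their number is therefore $N\le4/\beta+1$. Form the following feasible candidates.

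1. Take every block, and every union of two blocks of light players.
2. For each heavy player $l$, take $l$ together with a $1/2$-approximate knapsack solution of capacity $b-c_l$. Here player $j\ne l$ has weight $c_j$, and its value is the total profit of the items having $\{l,j\}$ as a side.

An item has at most one side containing $l$. Hence a candidate of the second kind covers at least its knapsack value.

Consider an item covered by $A^*$. If it has a side of size at most one, a candidate of the first kind covers it. Otherwise both sides have size two, and one lies in $A^*$. If that side is light, a candidate of the first kind again covers the item. Every remaining item has a side $\{l,j\}\subseteq A^*$, where $l$ is the unique heavy player of $A^*$. Their total profit is at most twice the profit covered by the candidate for $l$.

The best candidate thus covers at least $f^*/(N(N+1)/2+2)\ge\beta^2f^*/12$, and the lemma follows. □

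## 5. Concluding Remarks

In this paper, we located the approximation threshold of problem CIC under the assumptions of Section 2.2. The normalized threshold is within an absolute constant of $0$, $2\lambda d$ or $d$, according as the budget fraction is below one half, at least one half but below one, or equal to one. For fixed $\lambda>0$ and large $d$, an unbudgeted rounding followed by the counterpart test attains the leading term on the upper two steps.

The bounds of Theorem 1 separate these two steps only when $(1-2\lambda)d>16$, and exact thresholds for small degrees with $0<\lambda<1/2$ remain to be found. Our guards are also much more expensive than the other players. The dependence on $\beta$ for equal costs is a separate question, which the present reductions do not answer.

## Appendix: A Proof of Lemma 1

We follow the reduction scheme of Austrin and Mossel (2009), adding a second family of players which carries the costs. Two results are needed.

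**Unique Games Theorem** (OpenAI, 2026). For every $\eta\in(0,1/2)$ there is an $L$ for which the following problem is NP-hard. We are given a bipartite multigraph $(U,V,\mathcal E)$ and a permutation $\pi_e$ of $\{1,\dots,L\}$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. We must distinguish whether some labeling satisfies at least a fraction $1-\eta$ of the edges, or every labeling satisfies at most a fraction $\eta$.

For a function $h$ on a product of $L$ probability spaces, with Efron–Stein components $h_S$, let
$$\mathrm{Inf}_l^{\le\Delta}(h)=\sum_{S\ni l,\ |S|\le\Delta}\|h_S\|_2^2.$$
This *influence* is convex in $h$, and is the same for $h$ and $1-h$. If $h$ takes values in $[0,1]$, each influence is at most one and their sum is at most $\Delta$.

**Mossel's theorem** (Mossel, 2010; see also Austrin and Mossel, 2009). Fix $\varepsilon'>0$ and a pairwise independent distribution with full support on a finite product $\prod_t\Omega_t$. There are $\theta>0$ and $\Delta$, independent of $L$, with the following property. If the functions $h_t:\Omega_t^L\to[0,1]$ satisfy $\mathrm{Inf}_l^{\le\Delta}(h_t)\le\theta$ for all $t$ and $l$, then $|\mathbb E\prod_th_t-\prod_t\mathbb Eh_t|\le\varepsilon'$. Here the arguments of the $h_t$ are formed from $L$ independent samples of the distribution.

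**Construction.** Take a small rational $\varepsilon'\le\varepsilon/2$. Mix the seed with the product of its marginals, giving the latter weight $\varepsilon'$. This keeps the marginals and pairwise independence, and gives full support. Obtain $\theta$ and $\Delta$ from Mossel's theorem. Choose $\eta$ so that $(k+2)\eta\le\varepsilon'$ and $8\Delta\eta/\theta^2\le\varepsilon'$. Take a unique game with this $\eta$, and delete its isolated vertices.

For each $v\in V$, create two families of players.

- There is an *ordinary player* for each pair $\{s,-s\}\subseteq\{-1,1\}^L$. When addressed by the string $s$, this player has initial signal $s_1$. Let $F_v(s)$ be the signal under a reversing vector. Reversing decisions correspond exactly to odd functions $F_v:\{-1,1\}^L\to\{-1,1\}$.
- There is a *pool player* for each $s\in\{0,1\}^L$. Its cost is $\deg(v)/|\mathcal E|$ times the probability of $s$ under independent bits of mean $\nu$. Let $G_v(s)=1$ if it is reversed, and $G_v(s)=0$ otherwise.

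Consider the following experiment. Choose $u\in U$ with probability proportional to its degree, and choose $k+2$ independent uniform edges $e_t=(u,v_t)$ at $u$. Draw $L$ independent samples of the mixed seed, which form strings $Y_1,\dots,Y_k,Z,Z'$. Write $(s\circ\pi)_l=s_{\pi(l)}$.

Each outcome becomes an item whose profit is its probability. It receives signals from:

- the ordinary player of $v_t$ addressed by $Y_t\circ\pi_{e_t}$, for $1\le t\le k$;
- the pool player of $v_{k+1}$ indexed by $Z\circ\pi_{e_{k+1}}$, initially in red;
- the pool player of $v_{k+2}$ indexed by $Z'\circ\pi_{e_{k+2}}$, initially in blue.

Repeated signals of one player in the same color are merged. If a player occurs in both colors, the signals can never agree, and we delete the item. Neither operation changes $f_B$ or $f_R$. By full support, every player occurs in a remaining item. The construction has polynomial size.

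**The Yes case.** Given a good labeling, set $F_v(s)=s_{\ell(v)}$ and $G_v(s)=s_{\ell(v)}$. Then $\chi(x)=\nu$. Each $e_t$ is uniformly distributed on $\mathcal E$, so all of them are satisfied with probability at least $1-\varepsilon'$. In that event the players read coordinate $\ell(u)$ of the strings, which is one sample of the mixed seed. Hence $f_B(x)\ge P-2\varepsilon'$.

**The No case.** Fix any $x$. Averaging over the edges $e=(u,v)$ at $u$, define
$$A_u(s)=\mathbb E_e\frac{1+F_v(s\circ\pi_e)}2,\qquad B_u(s)=\mathbb E_e\,G_v(s\circ\pi_e).$$
Since every $F_v$ is odd, $\mathbb EA_u=1/2$. Put $\nu_u=\mathbb EB_u$. The choice of costs gives $\mathbb E_u\nu_u=\chi(x)$. By independence of the edges,
$$f_B(x)=\mathbb E_u\,\mathbb E\Big[B_u(Z)\,(1-B_u(Z'))\prod_{t=1}^kA_u(Y_t)\Big].$$
The formula for $f_R(x)$ is obtained by replacing every factor $h$ by $1-h$.

Call $u$ *bad* if some coordinate $l$ has influence greater than $\theta$ in $A_u$ or $B_u$, and give $u$ such a label $l$. For each $v$, list the coordinates with influence at least $\theta/2$ in $(1+F_v)/2$ or $G_v$. There are at most $4\Delta/\theta$ of them. Label $v$ uniformly from its list, and label all remaining vertices arbitrarily.

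By convexity, at least a fraction $\theta/2$ of the edges $e=(u,v)$ at a bad $u$ have $\pi_e^{-1}(l)$ in the list of $v$. The expected fraction of satisfied edges is therefore at least $\Pr[u\text{ is bad}]\,\theta^2/(8\Delta)$. This is at most $\eta$, so $\Pr[u\text{ is bad}]\le\varepsilon'$.

For every other $u$, Mossel's theorem applies to both formulas. Together with Jensen's inequality, it gives
$$f_B(x),\ f_R(x)\le2^{-k}\,\mathbb E_u[\nu_u(1-\nu_u)]+2\varepsilon'\le2^{-k}\chi(x)(1-\chi(x))+\varepsilon.$$

For a plain seed, omit the pool players and the last two edges. In the Yes case, the same assignment gives both stated bounds. In the No case, the product of the means is $2^{-k}$. □

## References

Austrin, P. and Mossel, E., Approximation resistant predicates from pairwise independence, Computational Complexity, Vol. 18, No. 2 (2009), pp. 249–271.

Bakshi, A., On the approximability of Boolean Max-$k$-CSP, arXiv:2608.05331 (2026).

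Charikar, M., Makarychev, K. and Makarychev, Y., Near-optimal algorithms for maximum constraint satisfaction problems, ACM Transactions on Algorithms, Vol. 5, No. 3 (2009).

De, A. and Mossel, E., Explicit optimal hardness via Gaussian stability results, ACM Transactions on Computation Theory, Vol. 5, No. 4 (2013).

Ghoshal, S. and Lee, E., A characterization of approximability for biased CSPs, arXiv:2201.04617 (2022).

Karuno, Y. and Tanaka, S., Cooperative item collecting problems in directed bipartite structures, Journal of Advanced Mechanical Design, Systems, and Manufacturing (2017), DOI: 10.1299/jamdsm.2017jamdsm0025.

Khot, S., On the power of unique 2-prover 1-round games, Proceedings of STOC (2002), pp. 767–775.

Lewin, M., Livnat, D. and Zwick, U., Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems, Proceedings of IPCO (2002), pp. 67–82.

Makarychev, Y., Sharp analysis of Gaussian rounding for Boolean Max $k$-CSP, arXiv:2608.07800 (2026).

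Mossel, E., Gaussian bounds for noise correlation of functions, Geometric and Functional Analysis, Vol. 19 (2010), pp. 1713–1756.

Mulgund, A., Stochastic domination of Gaussian maxima: A resolution of the Weak Simplex Conjecture, arXiv:2607.14087, revised version (2026).

OpenAI, The Unique Games Theorem, preprint, github.com/openai/math (September 23, 2026).

Raghavendra, P. and Steurer, D., Graph expansion and the Unique Games Conjecture, Proceedings of STOC (2010), pp. 755–764.

Zwick, U., Outward rotations: A tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems, Proceedings of STOC (1999), pp. 679–687.
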